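\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{bbm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\D}{\textnormal{D}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\Wd}{W_{\textnormal{diss}}}
\newcommand{\wdis}{w_{\textnormal{diss}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\m}{\textemdash}

\begin{document}

\title{The exact square-root law of state-agnostic work extraction without quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An agent charges a battery from $N$ copies of an unknown state $\rho$ of a $d$-level system with degenerate Hamiltonian. It applies an arbitrary thermal operation to one copy at a time, and it adapts using a cost-free classical record of its battery readings. For fixed $d$ and large $N$ we find the least possible expected dissipation, in the local minimax sense. It equals $k_BT\,C(\rho)\sqrt N+o(\sqrt N)$, where $C$ is an explicit function of the spectrum that vanishes exactly when $\rho$ is proportional to a projector. A single protocol attains this value for all states, up to a factor $1+o(1)$ and an additive polylogarithmic term. The polylogarithmic dissipation known for pure states therefore extends to all flat spectra. It extends to no other spectrum: even an agent who knows the spectrum and acts jointly on $b$ copies at a time dissipates $\Omega(\sqrt{N/(b\ln N)})$ for some eigenbasis. These results rest on a sharp inequality between the entropy produced by a thermal operation and the Fisher information that it leaves in the battery.
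\end{abstract}

\maketitle

\noindent\textbf{Introduction}\m
How much work does an engine lose because it does not know the state of its fuel? Given a heat bath at inverse temperature $\beta$, a known state $\rho$ of a degenerate $d$-level system yields the average work $\beta^{-1}\D(\rho\|\id/d)$, where $\D$ is the relative entropy~\cite{SSP}. The same rate can be reached from many copies of an unknown state~\cite{WT}, so the price of ignorance is sublinear in the number $N$ of copies. Lumbreras, Huang, Hu, Gu and Tomamichel~\cite{source} proposed to measure this price by the cumulative dissipation of a sequential agent that learns only by reading its battery. For pure qubit states they achieved $O(\ln^2N\ln(N/\delta))$ with probability $1-\delta$, whereas tomography followed by extraction costs order $\sqrt N$.

The bandit algorithm behind that result~\cite{LTT} has since been extended to pure qudits~\cite{LT}. For correlated sources that satisfy an observability assumption, the dissipation can be kept to the square root of the number of episodes, up to logarithms~\cite{QHMM}. For the ergotropy of general states, measuring some copies and using the rest loses $O(N^{2/3})$~\cite{Guarnieri}. Square-root lower bounds are known, up to constant factors, for classical and quantum bandits with other reward functions~\cite{RT,ZHC,LHT,QHMM}. These results leave the basic question unanswered: \emph{what is the least dissipation that any sequential agent can achieve on a general state, and which property of the state determines it?}

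We answer this question to leading order in $N$, in every dimension, for agents that carry only classical information from one copy to the next. Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $\rho$, and let $\omega_{ij}=\ln(p_i/p_j)$. The local minimax dissipation is $\beta^{-1}C(\rho)\sqrt N+o(\sqrt N)$, where
\begin{equation}\label{eq:C}
C(\rho)=2\sum_{i<j}\sqrt{p_j\,\omega_{ij}\Big(\frac{\omega_{ij}}{1-e^{-\omega_{ij}}}-1\Big)} .
\end{equation}
Pairs with $p_j=0$ or $p_j=p_i$ contribute zero. Thus $C(\rho)=0$ exactly when the spectrum is \emph{flat}, meaning that all nonzero eigenvalues are equal. Pure states are the flat states of rank one. Our main technical contributions are a sharp thermodynamic price for Fisher information, a thermal operation that attains this price, and a converse that loses no constant factor against adaptive agents.

\noindent\textbf{Extracting work from a single copy}\m
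We use the three subsystems of Refs.~\cite{SSP,source}.
\begin{itemize}
\item The source emits a $d$-level system $A$ in an unknown state $\rho$. Its Hamiltonian is proportional to $\id$.
\item The battery $B$ is a weight with sharply defined energy. The translation $\Gamma_w$ raises this energy by $w$.
\item The reservoir $R$ supplies finite-dimensional systems with Hamiltonians of the agent's choice, each in its Gibbs state.
\end{itemize}
In a \emph{thermal round}, the agent applies to $ABR$ any unitary that conserves energy and commutes with translations of the weight. It then reads the energy of $B$ and discards $A$ and $R$.

Such a round is described by a finite POVM $\{M_x\}$ on $A$ and by the work $w_x$ delivered on outcome $x$. These obey a Jarzynski relation~\cite{Jarzynski,AMOP},
\begin{equation}\label{eq:adm}
\frac1d\sum_x e^{\beta w_x}\tr M_x\le1 ,
\end{equation}
as we recall in Appendix~\ref{app:thermal}. We call any finite family $\cR=\{M_x,w_x\}$ satisfying Eq.~\eqref{eq:adm} an \emph{admissible round}. Its dissipation is
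\begin{equation}\label{eq:wd}
\wdis(\rho,\cR)=\beta^{-1}\D(\rho\|\id/d)-\sum_xw_x\tr(M_x\rho).
\end{equation}
A \emph{protocol} chooses the round $\cR_k$ for the $k$th copy from the earlier outcomes, possibly at random. It may depend on $N$. Its cumulative dissipation is
\begin{equation}
\Wd(N,\rho)=\Ex\sum_{k=1}^N\wdis(\rho,\cR_k),
\end{equation}
which is the free energy supplied minus the expected work stored. As in the main definition of Ref.~\cite{source}, we do not charge for reading the battery or erasing the record. Our lower bounds hold for all admissible rounds, and our protocol needs only thermal ones.

The basic example is the \emph{plain round} with guess $\sigma=\sum_ls_l\kb ll>0$. It has $M_l=\kb ll$ and $\beta w_l=\ln(ds_l)$, and it dissipates the mismatch cost $\beta^{-1}\D(\rho\|\sigma)$~\cite{RG,source}. In the quasi-static limit, the protocol of Ref.~\cite{source} consists of plain rounds on a qubit.

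\noindent\textbf{Extracting information from work}\m
A plain round with the correct guess dissipates nothing. To first order, however, it is blind to rotations of the eigenbasis $\{\ket i\}$ of $\rho$. The sensitivity of a round to the coherence between levels $i$ and $j$ is measured by the Fisher information
\begin{equation}\label{eq:Fij}
F_{ij}(\rho,\cR)=\sum_x\frac{|\bra iM_x\ket j|^2}{\tr(M_x\rho)},
\end{equation}
where outcomes of probability zero are omitted. For $i<j$ define
\begin{equation}\label{eq:a}
a_{ij}=p_ip_j\,\phi(\omega_{ij}),\qquad \phi(u)=u-1+e^{-u},
\end{equation}
with $a_{ij}=0$ if $p_j=0$. In Appendix~\ref{app:price} we prove that every admissible round satisfies
\begin{equation}\label{eq:price}
\beta\,\wdis(\rho,\cR)\ \ge\ \sum_{i<j}a_{ij}\,F_{ij}(\rho,\cR).
\end{equation}
Each coherence thus has its own price per unit of information, and probing several at once earns no discount. Like the Gill--Massar inequality~\cite{GM}, Eq.~\eqref{eq:price} is a linear constraint on the Fisher information, but here the budget is the entropy produced. Fisher information has also been bounded by a different measure of disturbance, the loss of quantum Fisher information~\cite{SKU}.

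The prices $a_{ij}$ are attained in a limit by the following round. Take a guess $\sigma$ with eigenvalues $s_1\ge\dots\ge s_d>0$, a pair $i<j$, and an even integer $K\ge2$. In the eigenbasis of $\sigma$, let
\begin{equation}
\ket{v_{r,t}}=\ket j+K^{-1/2}\zeta^{rt}\ket i,\qquad \zeta=e^{2\pi\mathrm i/(K+1)},
\end{equation}
for $1\le r\le K$ and $0\le t\le K$. The \emph{probe round} $(\sigma,i,j,K)$ has the outcomes $(r,t)$, with
\begin{equation}\label{eq:probe}
M_{r,t}=\frac{\kb{v_{r,t}}{v_{r,t}}}{K(K+1)},\qquad \beta w_{r,t}=\ln(d\bar s),
\end{equation}
where $\bar s=(s_i+Ks_j)/(K+1)$. It also has the outcomes $l\ne j$, with $\beta w_l=\ln(ds_l)$. Their effects are $M_i=(1-1/K)\kb ii$ and $M_l=\kb ll$ for $l\neq i,j$.

The probe lets a small amplitude of the likely level interfere with the unlikely level, whose shot noise is lower. A slightly rotated basis would also do the reverse, which is a less economical way of gaining information. Although the probe is not projective, it is a limit of thermal rounds (Appendix~\ref{app:thermal}).

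\noindent\textbf{Extracting work at the least cost of learning}\m
Equation~\eqref{eq:C} has a simple heuristic explanation. An agent that collects information $F$ about the coherence $ij$ pays $a_{ij}F$ and is left with a mean square error $1/F$. This error costs $L_{ij}/F$ on every later copy, where
\begin{equation}\label{eq:L}
L_{ij}=\frac{\ln p_i-\ln p_j}{p_i-p_j}
\end{equation}
and $L_{ij}=1/p_i$ if $p_i=p_j$. The minimum of $a_{ij}F+NL_{ij}/F$ over $F$ is $2\sqrt{Na_{ij}L_{ij}}$, and indeed
\begin{equation}\label{eq:CaL}
C(\rho)=2\sum_{i<j}\sqrt{a_{ij}L_{ij}} .
\end{equation}

Two difficulties separate this argument from a proof. The first is that a probe is cheap only when it is designed for a good guess. The guess must be accurate relative to every eigenvalue, however small, and for flat states it must be found at polylogarithmic cost. Our protocol therefore works in stages. Each stage solves the optimization above for a fictitious horizon, using the guess from the previous stage, and the horizons grow by a factor $\ln^2N$ until they reach $N$. As in Refs.~\cite{FO,source}, each estimate is slightly depolarized before use. After $O(N/\ln^7N)$ copies the agent stops learning and runs plain rounds with its final guess. Appendix~\ref{app:upper} gives the details.

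The second difficulty concerns the converse. An adaptive agent need not pay the two costs separately, since a misaligned plain round already provides some information. Bounding each cost on its own loses a factor of two. In Appendix~\ref{app:lower} we instead evaluate every round at the Bayesian estimate formed after the \emph{last} round. The dissipation then splits exactly into the error of that estimate and a term controlled by Eq.~\eqref{eq:price}. We obtain the following result.

\noindent\textbf{Main Result}\m
Fix $d\ge2$ and consider the protocols defined above. For every $N\ge2$ there is an explicit protocol of thermal rounds such that, for every state $\rho$,
\begin{equation}\label{eq:upper}
\begin{split}
\beta\,\Wd(N,\rho)\le{}&\big(1+O(1/\ln N)\big)\,C(\rho)\sqrt N\\
&+O(\ln^{18}N),
\end{split}
\end{equation}
with constants that depend only on $d$. No protocol improves the leading term on an open set. For every nonempty open set $\mathcal O$ of states,
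\begin{equation}\label{eq:minimax}
\lim_{N\to\infty}\ \inf_{\text{protocols}}\ \sup_{\rho\in\mathcal O}\frac{\beta\,\Wd(N,\rho)}{\sqrt N}=\sup_{\rho\in\mathcal O}C(\rho),
\end{equation}
whether the protocols use thermal rounds or arbitrary admissible rounds.

The open set, which may be arbitrarily small, excludes protocols that happen to be tuned to the true state. Taking all qubit states and evaluating the maximum of Eq.~\eqref{eq:C} numerically gives a worst-case dissipation of about $1.14\,k_BT\sqrt N$, at Bloch radius near $0.84$. Plain rounds cannot reach this value: they dissipate at least $1.32\,k_BT\sqrt N$ in the worst case for large $N$ (Theorem~\ref{th:plain}). In dimension $d$, the worst-case coefficient $\max_\rho C(\rho)$ is $\Theta(d^{3/2})$ (Lemma~\ref{lem:C}).

On flat states, Eq.~\eqref{eq:upper} is polylogarithmic. We have not optimized the exponent, which is larger than that of Ref.~\cite{source}. On the other hand, the bound covers every rank and dimension and requires no promise about the state.

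No promise about the spectrum can remove the square root in the remaining cases. Suppose that the agent knows a non-flat spectrum and may apply its rounds jointly to blocks of up to $b$ copies, keeping only a classical record between blocks. In Appendix~\ref{app:blocks} we show that, for some state with that spectrum,
\begin{equation}\label{eq:blocks}
\beta\,\Wd(N,\rho)=\Omega\Bigg(\sqrt{\frac{N}{b\min\{b,\ln N\}}}\Bigg).
\end{equation}
For single-copy agents, a spectrum therefore admits polylogarithmic dissipation if and only if it is flat. On any other spectrum, a block protocol with polylogarithmic dissipation needs blocks of $N/\mathrm{polylog}(N)$ copies. One block of all $N$ copies does suffice, because there is a state $\sigma_N$ with $\D(\rho^{\otimes N}\|\sigma_N)=O(\ln N)$ for all $\rho$~\cite{Hayashi}. To leading order, $k_BT\,C(\rho)\sqrt N$ is thus the work that an unlimited quantum memory saves.

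\noindent\textbf{Conclusion and outlook}\m
For degenerate Hamiltonians and agents without quantum memory, we have determined the coefficient of $\sqrt N$ in the optimal dissipation at every state. The loss comes from pairs of distinct nonzero eigenvalues, whose coherences cannot be observed without producing entropy. Pure states have no such pair, which explains why they can be used almost without dissipation. We have not determined the exact coefficient when the spectrum is known in advance or when erasure of the record is charged, nor have we shown that Eq.~\eqref{eq:blocks} is tight for growing $b$. It would also be interesting to find the analogue of Eq.~\eqref{eq:price} for non-degenerate Hamiltonians and for correlated sources.

\onecolumngrid
\appendix

\section{Thermal rounds}\label{app:thermal}

Throughout the appendices we set $\beta=1$. We write $S$ for the von Neumann entropy and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

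Let $\Pi_E$ be the spectral projectors of the reservoir Hamiltonian, extended by the identity on $A$, and let $Z_R$ be its partition function. The unitaries that conserve energy and commute with translations of the weight are those of the form~\cite{Aberg,AMOP}
\begin{equation}
V=\sum_{E,E'}\Pi_{E'}U\Pi_E\otimes\Gamma_{E-E'},
\end{equation}
with $U$ an arbitrary unitary on $AR$. The effect for reading the work $w$ is $M_w=Z_R^{-1}\sum_Ee^{-E}\tr_R(\Pi_EU^\dagger\Pi_{E-w}U\Pi_E)$. Hence
\begin{equation}
\sum_we^w\tr M_w=\frac1{Z_R}\sum_{E,E'}e^{-E'}\tr(\Pi_EU^\dagger\Pi_{E'}U)=\frac1{Z_R}\sum_{E'}e^{-E'}\tr\Pi_{E'}=d,
\end{equation}
so every thermal round is admissible. We now show that the two kinds of round used by our protocol can be realized thermally.

\begin{theorem}\label{th:implement}
Let $\cR$ be a plain round or a probe round, and let $\eta>0$. There are a thermal round and a function of its battery reading such that, for every input state, the value of this function has the outcome distribution of $\cR$ up to total variation distance $\eta$, and the expected work is that of $\cR$ up to $\eta$.
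\end{theorem}

\begin{proof}
\emph{Plain rounds.} We use the swap sequence of Refs.~\cite{SSP,source}. Consider a degenerate $D$-level system and a guess $\sum_xq(x)\kb{e_x}{e_x}>0$. First rotate $\ket{e_x}$ to $\ket x$, which costs no work. For $\tau=0,\dots,T$, let $q_\tau=(1-\tau/T)q+\tau/(TD)$, and swap the system with a fresh reservoir system whose energies are $-\ln q_\tau(x)$.

Let $x$ be the initial label of the system, distributed by Born's rule. Let $x_\tau\sim q_\tau$ be the independent initial labels of the reservoir systems, and put $x_{-1}=x$. Swap $\tau$ raises the weight by $\ln q_\tau(x_{\tau-1})-\ln q_\tau(x_\tau)$, so the total work is
\begin{equation}\label{eq:swap}
\ln\big(Dq(x)\big)+\sum_{\tau=0}^{T-1}\ln\frac{q_{\tau+1}(x_\tau)}{q_\tau(x_\tau)} .
\end{equation}
For fixed $q$, the terms of the sum are independent, of size $O(1/T)$ and of mean $O(1/T^2)$. The sum therefore tends to zero in mean square as $T\to\infty$. After an arbitrarily small change of $q$, its entries are distinct. The reading then identifies $x$ with probability tending to one.

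\emph{Probe rounds.} Take two systems from the reservoir. The system $R_1$ is degenerate, with levels $r'\in\{1,\dots,K\}$. The system $R_0$ has levels $(r,c)\in\{1,\dots,K\}\times\{0,1\}$, whose energies are the numbers $\xi2^u$ for $1\le u\le2K$, with $\xi>0$ small. Apply the permutation
\begin{equation}
\ket{r,c}_{R_0}\ket{r'}_{R_1}\mapsto\ket{r',1-c}_{R_0}\ket r_{R_1}.
\end{equation}
The weight moves by $\xi(2^u-2^{u'})$ with $u\ne u'$. This number determines $u$, and hence the label $r$ now held by $R_1$. As $\xi\to0$, the displacement vanishes and $r$ becomes uniform.

Next let $\ket+=K^{-1/2}\sum_r\ket r$. The vectors
\begin{equation}
\ket{e_t}=\frac1{\sqrt{K+1}}\Big(\ket i\ket++\sum_{r=1}^K\zeta^{-rt}\ket j\ket r\Big),\qquad 0\le t\le K,
\end{equation}
are the Fourier transform of an orthonormal family in $AR_1$. Complete them to a basis by adding $K-1$ vectors $\ket i\ket f$ with $\ket f\perp\ket+$, and the vectors $\ket l\ket r$ with $l\ne i,j$. Run the swap sequence on $AR_1$ in this basis, with $D=dK$ and with $q$ the diagonal of $\sigma\otimes\id/K$. On the three kinds of basis vector, $\ln(Dq)$ equals $\ln(d\bar s)$, $\ln(ds_i)$ and $\ln(ds_l)$, respectively.

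We have $\langle r\ket{e_t}=(K+1)^{-1/2}\zeta^{-rt}\ket{v_{r,t}}$. For uniform $r$, the pair $(r,t)$ therefore has the effect $M_{r,t}$ of Eq.~\eqref{eq:probe}. The other basis vectors give the total effects $(1-1/K)\kb ii$ and $\kb ll$. Now perturb $q$ slightly to make its entries distinct, then take $\xi$ small, and finally take $T$ large. A single reading of the battery then identifies both $r$ and the basis vector with probability arbitrarily close to one.
\end{proof}

\section{The thermodynamic price of Fisher information}\label{app:price}

Equation~\eqref{eq:price} reduces to a scalar inequality that sharpens Jensen's inequality for the exponential. Write $u_+=\max\{u,0\}$.

\begin{lemma}\label{lem:scalar}
Let $Z$ and $Z'$ be independent copies of a real random variable with finitely many values. Then
\begin{equation}
\ln\Ex e^Z-\Ex Z\ \ge\ \Ex\phi\big((Z-Z')_+\big).
\end{equation}
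\end{lemma}

\begin{proof}
Let $f(t)$ and $g(t)$ be the left and right sides for the truncated variables $Z_t=\min\{Z,t\}$ and $Z'_t=\min\{Z',t\}$. Both functions are continuous and vanish for $t\le\min Z$. Suppose that $t$ is not a value of $Z$, and put $u=\Pr(Z>t)$ and $\alpha=\Ex e^{Z_t-t}\in(0,1]$. Since $\phi'(x)=1-e^{-x}$,
\begin{equation}
f'(t)=\frac u\alpha-u=\frac{u(1-\alpha)}\alpha,\qquad g'(t)=u\,\Ex\big[1-e^{Z'_t-t}\big]=u(1-\alpha).
\end{equation}
Thus $f'\ge g'$ at all but finitely many points. Taking $t=\max Z$ proves the claim.
\end{proof}

\begin{theorem}\label{th:price}
Every state $\rho$ and every admissible round $\cR$ satisfy Eq.~\eqref{eq:price}. In particular, $\wdis(\rho,\cR)\ge0$. If $\rho$ has full rank, none of the coefficients $a_{ij}$ can be increased.
\end{theorem}

\begin{proof}
Split each effect into rank-one pieces with the same work value. This preserves admissibility and the dissipation. By the Cauchy--Schwarz inequality, it does not decrease any $F_{ij}$ with $p_j>0$. We may therefore assume that $M_x=\kb{v_x}{v_x}$.

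Put $P_x=\bra{v_x}\rho\ket{v_x}$ and $Q_x=e^{w_x}\|v_x\|^2/d$. Since $\sum_xQ_x\le1$, we have $\sum_xP_x\ln(P_x/Q_x)\ge0$. This gives
\begin{equation}\label{eq:obs}
\wdis(\rho,\cR)\ge\sum_xP_x\ln\frac{\|v_x\|^2}{P_x}-S(\rho).
\end{equation}
The sum is the observational entropy of the measurement, which also appears in the work bounds of Ref.~\cite{SRB}.

For each $x$ with $P_x>0$, let $Z_x$ take the value $-\ln p_i$ with probability $y_{x,i}=p_i|\langle i\ket{v_x}|^2/P_x$. Then $\Ex e^{Z_x}\le\|v_x\|^2/P_x$. Also $\sum_xP_xy_{x,i}=p_i$, so $\sum_xP_x\Ex Z_x=S(\rho)$. Equation~\eqref{eq:obs} and Lemma~\ref{lem:scalar} now give
\begin{equation}\label{eq:rankone}
\wdis(\rho,\cR)\ge\sum_xP_x\,\Ex\phi\big((Z_x-Z_x')_+\big).
\end{equation}
The right side equals $\sum_xP_x\sum_{i<j}y_{x,i}y_{x,j}\phi(\omega_{ij})=\sum_{i<j}a_{ij}F_{ij}$, where the sums run over pairs with $p_j>0$.

For sharpness, consider the probe $(\rho,i,j,K)$. Directly from Eq.~\eqref{eq:probe}, it has $F_{ij}=1/(Kp_j+p_i)$. By Eq.~\eqref{eq:gamma} below, it dissipates at most $a_{ij}/(Kp_j)$. The ratio of this bound to $F_{ij}$ tends to $a_{ij}$ as $K\to\infty$.
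\end{proof}

\section{Cumulative dissipation of the adaptive protocol}\label{app:upper}

In this appendix, implicit constants depend only on $d$.

\subsection{Preliminaries}

For $\sigma>0$ with eigenvalues $s_1\ge\dots\ge s_d$, and for Hermitian $X$, the Bogoliubov--Kubo--Mori form~\cite{Petz} is
\begin{equation}
J_\sigma(X)=\int_0^\infty\tr\big[X(\sigma+u)^{-1}X(\sigma+u)^{-1}\big]\,du=\sum_{i,j}L_{ij}|X_{ij}|^2\le\frac{\|X\|_2^2}{s_d}.
\end{equation}
Here $L_{ij}$ and the matrix entries are computed from the eigenvalues and eigenbasis of $\sigma$. We use three standard facts:
\begin{align}
&\sigma\le c\,\sigma'\quad\Longrightarrow\quad J_{\sigma'}\le c\,J_\sigma,\label{eq:J1}\\
&\D(\rho\|\sigma)=\int_0^1(1-t)\,J_{\sigma+t(\rho-\sigma)}(\rho-\sigma)\,dt\ \le\ J_\sigma(\rho-\sigma),\label{eq:J2}\\
&\D(\rho\|\sigma)\ge-2\ln\tr(\sqrt\rho\sqrt\sigma)\ge\|\sqrt\rho-\sqrt\sigma\|_2^2.\label{eq:J3}
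\end{align}
The first follows from the integral, because inversion reverses the operator order. The second is Taylor's formula, combined with Eq.~\eqref{eq:J1} and $\sigma+t(\rho-\sigma)\ge(1-t)\sigma$. The third follows from Jensen's inequality and does not require $\sigma$ to have full rank.

\begin{lemma}\label{lem:C}
If $\theta\in(0,1]$ and $\theta\ge\min\{1,\|\sqrt\rho-\sqrt\sigma\|_2\}$, then $|C(\rho)-C(\sigma)|=O(\theta\ln(e/\theta))$. In particular, $C$ is continuous. Moreover, $d^{-3/2}\max_\rho C(\rho)$ lies between two positive absolute constants.
\end{lemma}

\begin{proof}
Write $C(\rho)=2\sum_{i<j}\sqrt{p_j}\,g(\omega_{ij})$, where $g(\omega)=\omega\sqrt{h(\omega)}$ and $h(\omega)=(1-e^{-\omega})^{-1}-\omega^{-1}$. The function $h$ is smooth on $[0,\infty)$ and takes values in $[\frac12,1]$, and $\omega h'(\omega)$ is bounded. Hence $\omega/\sqrt2\le g(\omega)\le\omega$, and $g'$ is bounded.

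Each term of the sum is $f(\sqrt{p_i},\sqrt{p_j})$, where $f(u,v)=v\,g(2\ln(u/v))$ on the triangle $0<v\le u\le1$. This function extends continuously by zero to $v=0$, and it satisfies $\partial_uf=O(1)$ and $\partial_vf=O(\ln(e/v))$. By Weyl's inequality, the ordered eigenvalues of $\sqrt\rho$ and $\sqrt\sigma$ differ by at most $\theta$. Integrating along a segment gives the first claim.

Since $g(\omega)\le\omega\le2e^{\omega/2}$, we have $C(\rho)\le4\sum_{i<j}\sqrt{p_i}\le4d^{3/2}$. For the reverse bound, take $\lfloor d/2\rfloor$ eigenvalues equal to $et$ and the others equal to $t$, where normalization gives $t\ge1/(ed)$. Then $C(\rho)\ge\lfloor d/2\rfloor\lceil d/2\rceil\sqrt{2t}$.
\end{proof}

\subsection{A probe with an imperfect guess}

In the rest of this appendix, $a_{ij}$, $L_{ij}$, $\omega_{ij}$ and all matrix entries refer to the current guess $\sigma$. For a probe round, let $Y=\sqrt K\zeta^{rt}$ on the outcome $(r,t)$, and let $Y=0$ on the other outcomes.

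\begin{lemma}\label{lem:probe}
Apply the probe $(\sigma,i,j,K)$ to a state $\rho$, and put $\chi=J_\sigma(\rho-\sigma)$. Then $\Ex Y=\rho_{ij}$ and $\Ex|Y|^2=K\rho_{jj}+\rho_{ii}$. For every $\eta>0$, the dissipation is at most
\begin{equation}
(1+\eta)\frac{a_{ij}}{Ks_j}+\Big(1+\frac{2+\omega_{ij}}{4\eta}\Big)\chi .
\end{equation}
\end{lemma}

\begin{proof}
The outcome $(r,t)$ has probability
\begin{equation}
\frac{\rho_{jj}+\rho_{ii}/K+K^{-1/2}(\zeta^{rt}\rho_{ji}+\zeta^{-rt}\rho_{ij})}{K(K+1)} .
\end{equation}
Because $K+1$ is odd and $1\le r\le K$, we have $\sum_t\zeta^{rt}=\sum_t\zeta^{2rt}=0$. This gives both moments.

Put $x_i=\ln(s_i/\bar s)\in[0,\omega_{ij}]$ and $x_j=\ln(s_j/\bar s)\le0$. Since $\sum_{r,t}M_{r,t}=\kb jj+\kb ii/K$, the dissipation equals $\D(\rho\|\sigma)+\tr(\rho X)$, where
\begin{equation}
X=\ln(d\sigma)-\sum_xw_xM_x=\frac{x_i}K\kb ii+x_j\kb jj .
\end{equation}
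The identity $(\bar s-s_i)/K+(\bar s-s_j)=0$ gives
\begin{equation}\label{eq:gamma}
\gamma:=\tr(\sigma X)=\frac{s_i\phi(x_i)}K+s_j\phi(x_j)\le\frac{s_i\phi(\omega_{ij})}K=\frac{a_{ij}}{Ks_j}.
\end{equation}
For the inequality, note that $\bar s$ minimizes $y\mapsto s_i\phi(\ln(s_i/y))/K+s_j\phi(\ln(s_j/y))$, and compare with $y=s_j$.

We have $\phi(x)\ge x^2/2$ for $x\le0$. For $x\ge0$ we have $\phi(x)\ge x^2/(2+x)$, which is equivalent to $\tanh(x/2)\le x/2$. Therefore $\tr(\sigma X^2)\le(2+\omega_{ij})\gamma$. Since $X$ is diagonal and $L_{ll}=1/s_l$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\tr[(\rho-\sigma)X]|\le\sqrt{\chi(2+\omega_{ij})\gamma}\le\eta\gamma+\frac{2+\omega_{ij}}{4\eta}\chi .
\end{equation}
Finally, $\D(\rho\|\sigma)\le\chi$ by Eq.~\eqref{eq:J2}.
\end{proof}

\subsection{The protocol and its dissipation}

Put $\lambda=\ln N$. We assume that $N$ exceeds a constant depending on $d$. For smaller $N$, an agent that does nothing already satisfies Eq.~\eqref{eq:upper}. The stages $\ell=1,\dots,\ell_*$ have the parameters
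\begin{equation}
m_\ell=N\lambda^{-2(\ell_*-\ell)},\qquad n_\ell=\lceil m_\ell/\lambda^7\rceil,\qquad\epsilon_\ell=m_1/m_\ell,
\end{equation}
where $\ell_*\le\lambda$ is chosen so that $\lambda^{15}\le m_1<\lambda^{17}$. We also set $\epsilon_{\ell_*+1}=\epsilon_{\ell_*}$ and write $\Delta_\epsilon(\rho)=(1-\epsilon)\rho+\epsilon\id/d$.

\begin{algorithm}[H]
\caption{\textsf{Staged probing}}\label{alg}
Set $\sigma_1\gets\id/d$

\For{$\ell=1,\dots,\ell_*$}{
Diagonalize $\sigma_\ell$, and compute $a_{ij}$ and $L_{ij}$ from its eigenvalues $s_1\ge\dots\ge s_d$

Run $n_\ell$ plain rounds with guess $\sigma_\ell$, and take the outcome frequencies as the diagonal of $\hat\rho_\ell$

\For{$i<j$}{
Set $\kappa_{ij}\gets s_j^{-1}\sqrt{a_{ij}/L_{ij}}$, and let $K_{ij}$ be the least even integer larger than $n_\ell\kappa_{ij}/\sqrt{m_\ell}$

Run $n_\ell$ probe rounds $(\sigma_\ell,i,j,K_{ij})$

Take the average of $Y$ as $(\hat\rho_\ell)_{ij}$, and its complex conjugate as $(\hat\rho_\ell)_{ji}$
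}
Set $\sigma_{\ell+1}\gets\Delta_{\epsilon_{\ell+1}}(\hat\rho_\ell)$

If $\sigma_{\ell+1}$ has an eigenvalue below $1/N$, discard all remaining copies and stop
}
Run plain rounds with guess $\sigma_{\ell_*+1}$ on all remaining copies
\end{algorithm}

The stages use $O(N/\lambda^7)$ copies in total, which is fewer than $N$.

\begin{theorem}\label{th:upper}
Algorithm~\ref{alg} satisfies Eq.~\eqref{eq:upper} for every state $\rho$. So does the protocol obtained by replacing each round with the thermal round of Theorem~\ref{th:implement} for $\eta=N^{-3}$.
\end{theorem}

\begin{proof}
All work values lie in $[-\lambda,\ln d]$, so every round dissipates $O(\lambda)$. By a coupling argument, the replacement by thermal rounds changes the total by $O(N^2\eta\lambda)=o(1)$. It therefore suffices to analyze the ideal rounds. Define
\begin{equation}
\rho_\ell=\Delta_{\epsilon_\ell}(\rho),\qquad G_\ell=\hat\rho_\ell-\rho,\qquad c_\ell=\sqrt{m_\ell}\,C(\sigma_\ell),\qquad z_\ell=m_\ell\,J_{\sigma_\ell}(\rho-\sigma_\ell),
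\end{equation}
and $c_0=0$. Note that $\sigma_{\ell+1}-\rho_{\ell+1}=(1-\epsilon_{\ell+1})G_\ell$. Call $\sigma_\ell$ \emph{accurate} if
\begin{equation}
(1-1/\lambda)\rho_\ell\le\sigma_\ell\le(1+1/\lambda)\rho_\ell .
\end{equation}
The first guess is accurate because $\epsilon_1=1$.

\emph{Step 1: one stage with an accurate guess.} Suppose that $\sigma_\ell$ is accurate, and drop the index from $m_\ell$ and $n_\ell$. Then $s_d\ge\epsilon_\ell/(2d)$, so
\begin{equation}\label{eq:sd}
ms_d\ge\frac{\lambda^{15}}{2d},\qquad ns_d\ge\frac{\lambda^8}{2d},\qquad s_d\ge\frac1N,\qquad\omega_{ij}\le\lambda .
\end{equation}
In particular, an accurate guess never triggers the stopping rule. We also have $\rho\le d\sigma_1$ for $\ell=1$, and $\rho\le(1+O(1/\lambda))\sigma_\ell$ for $\ell\ge2$, since then $\epsilon_\ell\le\lambda^{-2}$.

Put $\nu_{ii}=s_i/n$, and $\nu_{ij}=\nu_{ji}=(K_{ij}s_j+s_i)/n$ for $i<j$. From $n\kappa_{ij}/\sqrt m<K_{ij}\le n\kappa_{ij}/\sqrt m+2$ we get
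\begin{align}
\sum_{i<j}\frac{n\,a_{ij}}{K_{ij}s_j}&\le\sum_{i<j}\sqrt{m\,a_{ij}L_{ij}}=\frac{c_\ell}2,\label{eq:d1}\\
\sum_{i,j}L_{ij}\nu_{ij}&\le2\sum_{i<j}\sqrt{\frac{a_{ij}L_{ij}}m}+O\Big(\frac\lambda n\Big)=\frac{c_\ell+O(\lambda^8)}m,\label{eq:d2}\\
\frac{\nu_{ij}}{s_is_j}&\le\frac1{\sqrt{ms_d}}+\frac3{ns_d}=O(\lambda^{-15/2}).\label{eq:d3}
\end{align}
In Eq.~\eqref{eq:d2} we used $L_{ij}s_i=\omega_{ij}/(1-e^{-\omega_{ij}})\le1+\lambda$ for $i<j$. In Eq.~\eqref{eq:d3} we used $\kappa_{ij}\le s_i/\sqrt{s_j}$, which follows from $\phi(\omega)\le\omega$.

By Lemma~\ref{lem:probe}, each entry of $G_\ell$ is a centered average of $n$ independent variables and has variance $O(\nu_{ij})$. For $i<j$, Bernstein's inequality bounds its modulus by $O(\sqrt{\lambda\nu_{ij}}+\lambda\sqrt{K_{ij}}/n)$, except with probability $(dN)^{-2}$. The same holds on the diagonal with $K_{ii}=1$. The first term dominates because $ns_d\ge\lambda$. Hence, for a suitable constant $B_d$,
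\begin{equation}\label{eq:good}
|(G_\ell)_{ij}|^2\le B_d\,\lambda\,\nu_{ij}\quad\text{for all }i,j
\end{equation}
with conditional probability at least $1-N^{-2}$. Call the stage \emph{good} if Eq.~\eqref{eq:good} holds.

\emph{Step 2: a good stage produces an accurate guess.} Equations~\eqref{eq:d3} and~\eqref{eq:good} give $\|\sigma_\ell^{-1/2}G_\ell\sigma_\ell^{-1/2}\|_2=O(\lambda^{-13/4})$. Moreover, $\sigma_\ell\le2\rho_\ell\le2\lambda^2\rho_{\ell+1}$. Thus $\pm G_\ell\le O(\lambda^{-5/4})\rho_{\ell+1}$, and $\sigma_{\ell+1}$ is accurate for large $N$.

By induction, all stages are good except with probability $\lambda N^{-2}$. The exceptional event contributes $O(\lambda^2/N)$ to the expected dissipation. In Steps 3 and 4 we assume that all stages are good.

\emph{Step 3: the guesses have nearly the right value of $C$.} By Step 2, $\sigma_\ell\le4\lambda^2\sigma_{\ell+1}$. The smallest eigenvalue of $\sigma_{\ell+1}$ is at least $\epsilon_{\ell+1}/(2d)$, so $J_{\sigma_{\ell+1}}(\rho-\rho_{\ell+1})=O(\epsilon_{\ell+1})$. Equations~\eqref{eq:J1}, \eqref{eq:d2} and~\eqref{eq:good} then give
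\begin{equation}
J_{\sigma_{\ell+1}}(\rho-\sigma_{\ell+1})\le8\lambda^2J_{\sigma_\ell}(G_\ell)+O(\epsilon_{\ell+1})=O\Big(\lambda^3\,\frac{c_\ell+\lambda^8}{m_\ell}+\epsilon_{\ell+1}\Big).
\end{equation}
Multiply by $m_{\ell+1}=\lambda^2m_\ell$, and note also that $z_1=O(m_1)$. We obtain
\begin{equation}\label{eq:z}
z_\ell=O(\lambda^5c_{\ell-1}+\lambda^{17}),\qquad1\le\ell\le\ell_* .
\end{equation}
By Eqs.~\eqref{eq:J2} and~\eqref{eq:J3}, we may apply Lemma~\ref{lem:C} with $\theta=\min\{1,\sqrt{z_\ell/m_\ell}+1/N\}$. This gives
\begin{equation}
c_\ell\le\sqrt{m_\ell}\,C(\rho)+O(\lambda\sqrt{z_\ell}+1)\le\sqrt{m_\ell}\,C(\rho)+\tfrac12c_{\ell-1}+O(\lambda^{10}),
\end{equation}
where the last step uses Eq.~\eqref{eq:z} and the arithmetic--geometric mean inequality. Since $\sqrt{m_{\ell-1}}=\sqrt{m_\ell}/\lambda$, iteration yields
\begin{equation}\label{eq:c}
c_\ell\le(1+1/\lambda)\sqrt{m_\ell}\,C(\rho)+O(\lambda^{10}).
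\end{equation}

\emph{Step 4: dissipation during the stages.} A plain round in stage $\ell$ dissipates at most $z_\ell/m_\ell$. For the probes, use Lemma~\ref{lem:probe} with $\eta=1/\lambda$. By Eqs.~\eqref{eq:d1} and~\eqref{eq:z}, the whole stage dissipates at most
\begin{equation}
\frac{1+1/\lambda}2\,c_\ell+O\Big(\frac{\lambda^2n_\ell z_\ell}{m_\ell}\Big)\le\frac{1+1/\lambda}2\,c_\ell+O(c_{\ell-1}+\lambda^{12}).
\end{equation}
Equation~\eqref{eq:c} gives $\sum_{\ell<\ell_*}c_\ell=O(C(\rho)\sqrt N/\lambda+\lambda^{11})$. All stages together therefore dissipate at most
\begin{equation}\label{eq:explore}
\big(\tfrac12+O(1/\lambda)\big)C(\rho)\sqrt N+O(\lambda^{13}).
\end{equation}

\emph{Step 5: dissipation after the stages.} Write $\sigma=\sigma_{\ell_*}$, $\sigma'=\sigma_{\ell_*+1}$, $\rho'=\rho_{\ell_*}$, $G=G_{\ell_*}$ and $\epsilon=\epsilon_{\ell_*}\in[1/N,\lambda^{17}/N]$. Suppose first that all stages are good. Then $\|\ln\sigma'\|\le\lambda$, and the entropy bound for a mixture gives $S(\rho')-S(\rho)\le\epsilon\ln(ed/\epsilon)$. Hence
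\begin{equation}
\D(\rho\|\sigma')-\D(\rho'\|\sigma')=S(\rho')-S(\rho)+\epsilon\tr[(\id/d-\rho)\ln\sigma']\le O(\epsilon\lambda).
\end{equation}
Both $\rho'$ and $\sigma'$ are at least $(1-2/\lambda)\sigma$. Equations~\eqref{eq:J1} and~\eqref{eq:J2} therefore give
\begin{equation}\label{eq:commit}
\D(\rho\|\sigma')\le\big(\tfrac12+O(1/\lambda)\big)J_\sigma(G)+O(\lambda^{18}/N).
\end{equation}
The right side is nonnegative. To bound its contribution, we may thus condition on good stages $1,\dots,\ell_*-1$ and average over all outcomes of the last stage. Lemma~\ref{lem:probe} and $\rho\le(1+O(1/\lambda))\sigma$ give $\Ex|G_{ij}|^2\le(1+O(1/\lambda))\nu_{ij}$. By Eq.~\eqref{eq:d2},
\begin{equation}
N\Ex J_\sigma(G)\le\big(1+O(1/\lambda)\big)c_{\ell_*}+O(\lambda^8).
\end{equation}
At most $N$ copies remain. By Eqs.~\eqref{eq:c} and~\eqref{eq:commit}, they contribute at most $(\frac12+O(1/\lambda))C(\rho)\sqrt N+O(\lambda^{18})$. Adding Eq.~\eqref{eq:explore} completes the proof.
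\end{proof}

\section{Lower bound for adaptive protocols}\label{app:lower}

\subsection{Arbitrary admissible rounds}

\begin{theorem}\label{th:lower}
Let $\delta\in(0,1)$. Let $\mathcal B$ be a closed Hilbert--Schmidt ball of radius $r>0$ and center $\rho_0$ in the space of Hermitian matrices of trace one. Suppose that $\mathcal B$ consists of full-rank states and that $\rho\le(1+\delta)\rho'$ for all $\rho,\rho'\in\mathcal B$. Draw $\rho\in\mathcal B$ with density $\pi(\rho)\propto(r^2-\|\rho-\rho_0\|_2^2)^4$. Then every protocol of admissible rounds satisfies
\begin{equation}
\Ex_\pi\Wd(N,\rho)\ge\frac{\sqrt N}{(1+\delta)^3}\min_{\rho\in\mathcal B}C(\rho)-O(\ln N),
\end{equation}
where the implicit constant depends only on $d$, $\mathcal B$ and $\delta$.
\end{theorem}

Every sufficiently small ball around a full-rank state meets these conditions. Full-rank states are dense and $C$ is continuous. Letting first $N\to\infty$ and then $r,\delta\to0$ therefore gives the lower bound in Eq.~\eqref{eq:minimax}. Together with Theorem~\ref{th:upper}, this proves the Main Result.

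\begin{proof}
By conditioning on the agent's private randomness, we may assume that the protocol is deterministic. We also delete zero effects. Let $h$ be the complete record of the $N$ outcomes, and let $\bar\rho=\Ex[\rho\mid h]\in\mathcal B$.

\emph{Step 1: splitting the dissipation.} In Eq.~\eqref{eq:wd}, the only term that is not affine in $\rho$ is $-S(\rho)$. Given $h$, all the rounds $\cR_k=\{M_{k,x},w_{k,x}\}$ are fixed. Since $S(\bar\rho)-\Ex[S(\rho)\mid h]=\Ex[\D(\rho\|\bar\rho)\mid h]$, we obtain the identity
\begin{equation}\label{eq:split}
\Ex_\pi\Wd(N,\rho)=\Ex\sum_{k=1}^N\wdis(\bar\rho,\cR_k)+N\Ex\D(\rho\|\bar\rho).
\end{equation}
For traceless Hermitian $X$, define the following functions of $h$:
\begin{equation}
F_\sigma(X)=\sum_{k=1}^N\sum_x\frac{[\tr(M_{k,x}X)]^2}{\tr(M_{k,x}\sigma)},\qquad V(X)=\operatorname{Var}\big(\tr(X\rho)\,\big|\,h\big).
\end{equation}
Compute $a_{ij}$, $L_{ij}$ and the basis $\{\ket i\}$ from $\bar\rho$. Let $\mathcal X_{ij}$ consist of the two unit-norm matrices $(\kb ij+\kb ji)/\sqrt2$ and $\mathrm i(\kb ij-\kb ji)/\sqrt2$. Then $\sum_{X\in\mathcal X_{ij}}F_{\bar\rho}(X)=2\sum_kF_{ij}(\bar\rho,\cR_k)$.

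Apply Theorem~\ref{th:price} to the first term of Eq.~\eqref{eq:split}. For the second term, Eqs.~\eqref{eq:J1} and~\eqref{eq:J2} give $\D(\rho\|\bar\rho)\ge J_{\bar\rho}(\rho-\bar\rho)/(2+2\delta)$. Dropping the diagonal part of $J_{\bar\rho}$, we find
\begin{equation}\label{eq:two}
\Ex_\pi\Wd(N,\rho)\ge\frac12\Ex\sum_{i<j}\sum_{X\in\mathcal X_{ij}}\Big[a_{ij}F_{\bar\rho}(X)+\frac{NL_{ij}}{1+\delta}V(X)\Big].
\end{equation}

\emph{Step 2: a Cram\'er--Rao bound for each record.} We apply the integration by parts behind the van Trees inequality~\cite{GL} to the posterior density $f(\rho)\propto\pi(\rho)\prod_k\tr(M_k\rho)$, where $M_k$ is the effect observed in round $k$. Both $f$ and its gradient vanish on the boundary of $\mathcal B$. For traceless Hermitian $X$ with $\|X\|_2=1$, this gives
\begin{equation}
\int\tr[X(\rho-\bar\rho)]\,\partial_Xf=-1,\qquad\int\frac{(\partial_Xf)^2}f=-\int f\,\partial_X^2\ln f .
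\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CR}
\frac1{V(X)}\le\Ex\Big[\sum_k\frac{[\tr(M_kX)]^2}{[\tr(M_k\rho)]^2}-\partial_X^2\ln\pi\ \Big|\ h\Big]\le(1+\delta)^2H(X)+R_0,
\end{equation}
where
\begin{equation}
H(X)=\sum_k\frac{[\tr(M_kX)]^2}{[\tr(M_k\rho_0)]^2},\qquad R_0=\Ex\big[\|\nabla^2\ln\pi\|\ \big|\ h\big].
\end{equation}
Since $\|\nabla^2\ln\pi\|=O((r^2-\|\rho-\rho_0\|_2^2)^{-2})$, we have $\Ex R_0=O(1)$.

\emph{Step 3: comparing observed and expected information.} Let $\kappa=\|\rho_0^{-1}\|^2$, and fix $X$ with $\|X\|_2=1$. The contributions of round $k$ to $H(X)$ and to $F_{\rho_0}(X)$ both lie in $[0,\kappa]$. Given $\rho$ and the earlier outcomes, the second is fixed, and the mean of the first is at most $1+\delta$ times the second. For $y\in[0,\kappa]$ we have $e^{\delta y/\kappa}\le1+\delta(1+\delta)y/\kappa$. Taking conditional expectations round by round gives
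\begin{equation}
\Ex e^{\delta Q(X)/\kappa}\le1,\qquad\text{where } Q=H-(1+\delta)^2F_{\rho_0}.
\end{equation}
The quadratic form $Q$ has norm at most $4\kappa N$. The unit sphere has a $(1/N)$-net with at most $(3N)^{d^2}$ points, and moving to the nearest net point changes $Q$ by at most $8\kappa$. By Jensen's inequality, $R_1=\sup_{\|X\|_2=1}Q(X)_+$ satisfies
\begin{equation}
\Ex R_1\le8\kappa+\frac\kappa\delta\ln\big(1+(3N)^{d^2}\big)=O(\ln N).
\end{equation}
Put $R=R_0+4R_1$. Since $F_{\rho_0}\le(1+\delta)F_{\bar\rho}$, Eq.~\eqref{eq:CR} yields
\begin{equation}\label{eq:V}
V(X)\ge\frac1{(1+\delta)^5\,(F_{\bar\rho}(X)+R)} .
\end{equation}
This holds for all unit $X$ at once, including those that depend on $h$.

\emph{Step 4: conclusion.} By Eq.~\eqref{eq:V} and the arithmetic--geometric mean inequality, each bracket in Eq.~\eqref{eq:two} is at least $2(1+\delta)^{-3}\sqrt{Na_{ij}L_{ij}}-a_{ij}R$. Summing, and using Eq.~\eqref{eq:CaL} and $a_{ij}\le1$, gives
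\begin{equation}
\Ex_\pi\Wd(N,\rho)\ge\frac{\sqrt N\,\Ex C(\bar\rho)}{(1+\delta)^3}-d^2\Ex R .
\end{equation}
Since $\bar\rho\in\mathcal B$ and $\Ex R=O(\ln N)$, the theorem follows.
\end{proof}

\subsection{Plain rounds on a qubit}

\begin{theorem}\label{th:plain}
For $d=2$ and protocols that use only plain rounds, Theorem~\ref{th:lower} holds with $C(\rho)$ replaced by $2\sqrt{p_1p_2}\,\omega_{12}$. This is strictly larger than $C(\rho)$ whenever $\frac12<p_1<1$.
\end{theorem}

\begin{proof}
Write $\omega=\omega_{12}$ and $a'=p_1p_2(p_1-p_2)\omega\le1$, so that $2\sqrt{a'L_{12}}=2\sqrt{p_1p_2}\,\omega$. The proof of Theorem~\ref{th:lower} applies unchanged once we show that every plain round satisfies $\wdis\ge a'F_{12}$. We may assume that $\frac12<p_1<1$.

Let the outcome probabilities be $q$ and $1-q$. Put $u=q(1-q)$ and $u_0=p_1p_2\le u$. A direct calculation gives $F_{12}=(1-u_0/u)/(p_1-p_2)^2$. Let $\psi(u)$ be the binary entropy of $q$, regarded as a function of $u$. With $y=\sqrt{1-4u}$ we have $\psi'(u)=2\operatorname{artanh}(y)/y$, and so
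\begin{equation}
2u\psi'(u)=1-\sum_{k\ge1}\Big(\frac1{2k-1}-\frac1{2k+1}\Big)y^{2k}.
\end{equation}
This is positive and increasing in $u$, so $u^2\psi'(u)$ is increasing too. Since $\psi'(u_0)=\omega/(p_1-p_2)$, Eq.~\eqref{eq:obs} gives
\begin{equation}
\wdis\ge\psi(u)-\psi(u_0)\ge u_0^2\psi'(u_0)\int_{u_0}^u\frac{dv}{v^2}=a'F_{12}.
\end{equation}
Finally, $a'>a_{12}$ reads $\omega\tanh(\omega/2)>\phi(\omega)$, which is equivalent to $\sinh\omega>\omega$.
\end{proof}

The coefficient in Theorem~\ref{th:plain} equals $\omega/\cosh(\omega/2)$, which exceeds $1.32$ at $\omega=2.4$.

\section{Known spectrum and joint operations on blocks}\label{app:blocks}

A \emph{$b$-block protocol} divides the $N$ copies in advance into consecutive blocks of at most $b$ copies. To a block of $n$ copies it applies an admissible round for the joint $d^n$-level system, chosen from the earlier outcomes. Its dissipation $\Wd(N,\rho)$ is the expected sum of the dissipations of the blocks.

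\begin{theorem}\label{th:blocks}
Let $\rho$ have two eigenvalues $p_i>p_j>0$. Let $\rho_\theta=U_\theta\rho U_\theta^\dagger$, where $U_\theta=\exp[\theta(\kb ji-\kb ij)]$. There is a constant $c>0$, depending only on $p_i$ and $p_j$, such that for all $N\ge3$ and $1\le b\le N$, every $b$-block protocol satisfies
\begin{equation}
W:=\frac1\pi\int_0^\pi\Wd(N,\rho_\theta)\,d\theta\ \ge\ c\,\sqrt{\frac N{b\min\{b,\ln N\}}} .
\end{equation}
\end{theorem}

\begin{proof}
Here implicit constants depend only on $p_i$ and $p_j$. We may again assume that the protocol is deterministic. Put $\omega=\omega_{ij}$, $k=\lceil3\ln N\rceil$ and $T=\min\{b^2,2ekb\}\ge b$.

\emph{Step 1: the price of information in one block.} Consider a block of $n\le b$ copies. By a change of basis we may take $\theta=0$. Let $\tau=\rho^{\otimes n}$, and let $E$ be the sum over the $n$ copies of the operator $\kb ij$. Then
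\begin{equation}
\partial_\theta\rho_\theta^{\otimes n}\big|_{\theta=0}=\frac{p_i-p_j}{\sqrt{p_ip_j}}\ \tau^{1/2}(E+E^\dagger)\tau^{1/2}.
\end{equation}
Refine the round to rank-one effects $\kb{v_x}{v_x}$, which does not decrease its Fisher information about $\theta$. Put $P_x=\bra{v_x}\tau\ket{v_x}$, and $\ket{y_x}=\tau^{1/2}\ket{v_x}/\sqrt{P_x}$ when $P_x>0$. The Fisher information is then $O(\sum_xP_x|\bra{y_x}E\ket{y_x}|^2)$, and $\sum_xP_x\kb{y_x}{y_x}=\tau$.

Since $\tau E=e^\omega E\tau$, the operator $E^\dagger E$ commutes with $\tau$. Let $\Pi$ be its spectral projector for the interval $[0,T]$. We treat $E(\id-\Pi)$ and $E\Pi$ separately.

If $T=b^2$, then $\Pi=\id$ because $\|E\|\le b$. Otherwise, expand $\tr[\tau(E^\dagger E)^k]$ as a sum over sequences of $2k$ copy indices. Each term lies in $[0,1]$ and vanishes unless every index occurs an even number of times. The sum is thus at most $(2k-1)!!\,b^k\le(2kb)^k$, and Markov's inequality gives $\tr[\tau(\id-\Pi)]\le e^{-k}\le N^{-3}$. In both cases,
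\begin{equation}\label{eq:tail}
\sum_xP_x|\bra{y_x}E(\id-\Pi)\ket{y_x}|^2\le b^2\tr[\tau(\id-\Pi)]\le\frac1N .
\end{equation}

Now let $Z_x$ be the result of measuring $-\ln\tau$ on $\ket{y_x}$, which lies in the support of $\tau$. This is the variable that appears in Eq.~\eqref{eq:rankone} for the state $\tau$. The operator $E\Pi$ has norm at most $\sqrt T$ and lowers $-\ln\tau$ by $\omega$. If $\mu$ is a median of $Z_x$, then
\begin{align}
\frac{|\bra{y_x}E\Pi\ket{y_x}|}{\sqrt T}&\le\sum_z\sqrt{\Pr(Z_x=z)\Pr(Z_x=z-\omega)}\nonumber\\
&\le\sqrt{\Pr(Z_x\ge\mu+\omega/2)}+\sqrt{\Pr(Z_x<\mu-\omega/2)} .
\end{align}
Here we split the sum at $z=\mu+\omega/2$ and applied the Cauchy--Schwarz inequality to each part. Each of the last two probabilities is at most $2\Pr(Z_x-Z_x'\ge\omega/2)$. Since $\phi$ is increasing on $[0,\infty)$,
\begin{equation}
|\bra{y_x}E\Pi\ket{y_x}|^2\le\frac{8T}{\phi(\omega/2)}\Ex\phi\big((Z_x-Z'_x)_+\big).
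\end{equation}
By Eqs.~\eqref{eq:rankone} and~\eqref{eq:tail}, the Fisher information of the block is $O(T\wdis+1/N)$.

Let $I$ be the Fisher information of the complete record, averaged over $\theta$. There are at most $N$ blocks, so the chain rule gives
\begin{equation}\label{eq:I}
I=O(TW+1).
\end{equation}

\emph{Step 2: the angle remains uncertain.} Regard $\theta$ as uniform on a circle of length $\pi$, and let $f$ be its posterior density given the complete record. Then
\begin{equation}
\max f\le\frac1\pi+\frac12\int|f'|\le\frac1\pi+\frac12\Big(\int_{f>0}\frac{f'^2}f\Big)^{1/2}.
\end{equation}
The last integral has expectation $I$. Hence any estimate based on the record lies within distance $s$ of $\theta$ with probability at most $s(1+\sqrt I)$. For $s=1/(2+2\sqrt I)$, every estimate errs by more than $s$ with probability at least $\frac12$.

\emph{Step 3: every block pays for this uncertainty.} For a block of $n$ copies, let $\tau_\theta=\rho_\theta^{\otimes n}$, and let $\bar\tau$ be its mean given the earlier outcomes. The argument for Eq.~\eqref{eq:split}, together with $\wdis\ge0$, shows that the block dissipates at least $\Ex\D(\tau_\theta\|\bar\tau)$ on average. Let $\hat\theta$ minimize $\|\sqrt{\tau_{\hat\theta}}-\sqrt{\bar\tau}\|_2$. By Eq.~\eqref{eq:J3} and the triangle inequality,
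\begin{equation}
\D(\tau_\theta\|\bar\tau)\ge\tfrac14\|\sqrt{\tau_\theta}-\sqrt{\tau_{\hat\theta}}\|_2^2=\tfrac12-\tfrac12\Big(1-(\sqrt{p_i}-\sqrt{p_j})^2\sin^2(\theta-\hat\theta)\Big)^n .
\end{equation}
By Step 2, the mean of the right side is $\Omega(\min\{1,ns^2\})$, and hence $\Omega(n\min\{1/b,s^2\})$. Summing over the blocks and using Eq.~\eqref{eq:I}, we obtain
\begin{equation}
W=\Omega\Big(\min\Big\{\frac Nb,\ \frac N{1+TW}\Big\}\Big).
\end{equation}
So one of $W=\Omega(N/b)$, $W=\Omega(N)$ and $TW^2=\Omega(N)$ holds. Since $b\le N$ and $b\le T$, each of these implies $W=\Omega(\sqrt{N/T})$. Finally, $T=O(b\min\{b,\ln N\})$.
\end{proof}

\end{document}
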